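# Eigenvalue Bounds of All Orders on Steady-State Estimation and Multiway Connectivity for Generic Markov Chains on a Directed Graph

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We relate the whole spectrum of a non-reversible Markov chain to its estimation performance and to the weak links in its graph. Fix any strongly connected aperiodic digraph on $m$ vertices, and draw its transition probabilities uniformly, or by applying small multiplicative Laplace noise to arbitrary ones. With high probability, for every $k$, 1) the sample-frequency error is small in all but $k-1$ directions after a time of order $T_k$; 2) any $k+1$ disjoint sets include one of conductance at least $1/(2T_k)$; and 3) every set of much smaller conductance is approximated by the first $k$ eigenvectors. Here $T_k=O(k\log m/|1-\lambda_{k+1}|)$, provided that the steady-state probabilities, edge weights, noise level and failure probability are at least inverse-polynomial in $m$. Our general formula for $T_k$ needs no such proviso, and is attained up to a universal constant for every $k$.**

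## I. INTRODUCTION

Eigenvalues near unity are widely read as the signature of weak links in a Markov chain [1], [2]. If $k$ eigenvalues lie near 1, one expects at most $k$ nearly closed groups of states, and expects the eigenvectors to locate them. One also expects time averages to settle quickly in every other respect. For reversible chains, the spectral theorem and the higher-order Cheeger inequalities [3] justify this reading. This article asks whether it remains valid without reversibility.

Our starting point is the work of Xue and Roy [4]. For an ergodic chain with $m$ states, they bound the total squared error of the sample frequencies after $N$ steps by $2(m-1)/(N|1-\lambda_2|)$, plus a term of order $N^{-2}$. They stress that the distance of an eigenvalue from the point 1 is what matters. They also note that some weakly connected chains are estimated well although this bound is large, and leave that case unanalyzed.

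In the worst case, eigenvalues are a poor guide. Jerison [5] gives a doubly stochastic chain whose non-unity eigenvalues all vanish, but whose mixing time has order $m$. Mehta and Schulman [6] give one with the same spectrum and conductance at most $m^{-1/2}$. Their general lower bound on conductance loses a factor $m+\log(1/\pi_{\min})$, where $\pi_{\min}$ is the least steady-state probability. Other treatments avoid this loss by using symmetrized or reweighted eigenvalues [7], [8], or singular values of the generator [9]. Random perturbations can regularize non-normal matrices [10], [11], but the perturbations used there add edges and destroy stochasticity.

We keep the graph fixed and arbitrary, and show that the eigenvalues are reliable for most choices of the edge weights. Precisely, the weights may follow any law whose log-density is Lipschitz in the log-weights. We then obtain a Poincaré inequality of every order. From it follow bounds on each eigenvalue of the error covariance, and higher-order Cheeger inequalities for the eigenvalues of the transition matrix itself. Relative to the reversible case, the loss is a sum of one logarithm for each slower mode. An example shows that this loss is necessary.

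The main obstacle is that weights on a fixed graph directly control only round trips, that is, products $R_{ij}R_{ji}$ of resolvent entries. Lemmas 2 and 3 recover the separate factors from these products, even when there are poles nearby. Lemmas 4 and 5 extract the necessary randomness from the edge weights of any graph. We borrow the fractional-moment estimate of Aizenman and Molchanov [12], the use of the maximum principle for resolvents from Tang and Zworski [13], and the exponential-family coordinates for Markov chains (see [14]). Lemma 2 is in the spirit of classical results on factors of analytic characteristic functions [15].

Section II formulates the problem. Section III contains the spectral analysis (III-A) and the main results (III-B). Section IV treats rewards.

## II. PROBLEM FORMULATION

We first specify the performance measures, and then the random model. Throughout, $C$ and $c$ denote positive universal constants, which may change from line to line.

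### A. Estimator and Performance Measures

Let $G$ be a strongly connected aperiodic digraph with $m\ge2$ vertices and edge set $E$. Loops are allowed but not required. Let $\mathcal M$ be the set of row-stochastic matrices $D=(d_{ij})$ that are positive exactly on $E$. For $D\in\mathcal M$, write $\pi$ for the steady-state vector, $\Delta=\mathrm{diag}(\pi_i)$, and $L=I-D$. We use the norms $\|f\|_q=(\sum_i\pi_i|f_i|^q)^{1/q}$, $1\le q\le\infty$, in each of which $D$ is a contraction. Orthogonality and adjoints refer to $\|\cdot\|_2$.

Order the eigenvalues of $D$, with multiplicity, so that the numbers $\delta_l=|1-\lambda_l|$ satisfy
$$0=\delta_1<\delta_2\le\dots\le\delta_m\le2 .$$
For $1\le k<m$, the **slow space** $\mathcal V_k$ is the sum of the generalized eigenspaces with $|1-\lambda|<\delta_{k+1}$. The **fast space** $\mathcal F_k$ is the sum of the others. Both are closed under complex conjugation. We have $\dim\mathcal V_k=\operatorname{codim}\mathcal F_k\le k$. Moreover, $L$ is invertible on $\mathcal F_k$, and $\pi^Tf=0$ for $f\in\mathcal F_k$.

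The estimate $\mathbf p$ of $\pi$ lists the frequencies of the states among $x[1],\dots,x[N]$. Unless stated otherwise, the chain starts in steady state. The error covariance is $COV=E[(\mathbf p-\pi)(\mathbf p-\pi)^T]$. Let
$$1\ge e_1(N)\ge\dots\ge e_m(N)=0$$
be the eigenvalues of $\Delta^{-1/2}COV\Delta^{-1/2}$. Thus $e_k(N)$ is the worst normalized error variance that remains after $k-1$ directions are excluded.

We measure connectivity by the conductance and its multiway version,
$$\phi(A)=\frac{\sum_{i\in A,\,j\notin A}\pi_id_{ij}}{\pi(A)},\qquad \phi_k=\min_{A_1,\dots,A_k}\ \max_l\phi(A_l),$$
where the minimum is over disjoint nonempty sets of states.

### B. Generic Weights on a Fixed Graph

The set $\mathcal M$ is a product of open simplices, with Lebesgue measure $dD$. Put
$$\operatorname{dist}(D,D')=\max_{ij\in E}|\log(d_{ij}/d'_{ij})|.$$
A probability law on $\mathcal M$ is **$b$-regular** if it has a positive density whose logarithm is $b$-Lipschitz for this distance. There are two main examples.

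1) The uniform law is $0$-regular.

2) Fix $D^0\in\mathcal M$ and a noise level $\rho>0$. Multiply each $d^0_{ij}$ by $e^{\rho\xi_{ij}}$, with independent standard Laplace variables $\xi_{ij}$, and normalize the rows. The resulting density is proportional to
$$\prod_{E}d_{ij}^{-1}\int_{\mathbb R^m}\prod_E\exp\big(-|\log(d_{ij}/d^0_{ij})+\sigma_i|/\rho\big)\,d\sigma .$$
This law is $b$-regular with $b=m^2(1+1/\rho)$.

Given a failure probability $\eta\in(0,1)$, we define
$$T_k=\frac{C_0}{\delta_{k+1}}\left(\log\frac{m+b}{\eta\,\pi_{\min}}+\sum_{l=2}^{k}\log\frac{m\,\delta_{k+1}}{\delta_l}\right),\tag{1}$$
where $C_0$ is a sufficiently large universal constant.

## III. SPECTRAL AND GRAPHICAL RESULTS

We first prove an inequality for every chain, in terms of a round-trip integral $\chi(D)$, and bound the mean of this integral. We then draw the conclusions for estimation and connectivity.

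### A. Spectral Performance Analysis

Let $R(z)=(zI+L)^{-1}$. Then $zR(z)\to\vec1\pi^T$ as $z\to0$. The series $R(z)=\sum_{t\ge0}(1+z)^{-t-1}D^t$ shows that
$$|R_{ij}(z)|\le R_{ij}(s),\qquad \|R(z)\|_q\le 1/s\qquad(\operatorname{Re}z\ge s>0),\tag{2}$$
and that $R_{ij}(s)>0$.

We recall some standard facts [16], [17]. If $H_{ij}$ is the mean hitting time of $j$ from $i$, with $H_{ii}=0$, then the Kemeny constant is
$$K=\sum_j\pi_jH_{ij}=\sum_{l\ge2}\frac1{1-\lambda_l}=\frac{F_2}{F_1}\qquad\text{for every } i .$$
Here $\det(zI+L)=\sum_lF_lz^l$. By the matrix-forest theorem, $F_l$ is a homogeneous polynomial of degree $m-l$ in the off-diagonal weights, with nonnegative coefficients. Hence $\log F_1$ is $m$-Lipschitz on $\mathcal M$, and $\log K$ is $2m$-Lipschitz.

By first-step analysis, the vector $h_i=-\sum_j\pi_jH_{ij}f_j$ satisfies
$$Lh=f-(\pi^Tf)\vec1,\qquad\|h\|_\infty\le K\|f\|_\infty .\tag{3}$$
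If $f$ is an eigenvector for $\lambda_2$, then $h-(\pi^Th)\vec 1=f/(1-\lambda_2)$. Together with the eigenvalue formula for $K$, this gives
$$1/(2\delta_2)\le K\le m/\delta_2 .\tag{4}$$

With $dA$ denoting area in the complex plane, the **round-trip integral** is
$$\chi(D)=\sum_{i,j}\int_{|z|\le1/2}|R_{ij}(z)R_{ji}(z)|^{1/4}\,\frac{K^{3/2}}{(1+K|z|)^3}\,dA(z).$$

Our first lemma is a form of the classical two-constants theorem.

*Lemma 1:* Let $x$ be real, and let $g$ be a scalar- or vector-valued function holomorphic near the half-disc $\{|z-x|\le r,\ \operatorname{Re}z\le x\}$. Suppose that $\|g\|\le A$ on the straight side and $\|g\|\le Ae^M$ on the arc, where $M\ge0$. Then $\|g(z)\|\le A\exp(2M|z-x|/r)$ on the half-disc.

*Proof:* The function $\log\|g\|$ is subharmonic. In the upper half of the unit disc, the harmonic measure of the arc at $\zeta$ is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le\frac4\pi\arctan|\zeta|\le2|\zeta|$. ∎

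The next lemma passes from a product to its factors. The degree $m$ enters only through the radius of the disc, and only logarithmically.

*Lemma 2:* Let $m\ge2$, $n\ge1$ and $W=100\log m$. Let $u,v$ be rational functions without poles in $|w|\le W$, with $u(0)=v(0)=1$. Suppose that $u$ has at most $m$ zeros and at most $m$ poles in $\mathbb C$, counted with multiplicity. Suppose also that, for $|w|\le W$,

1) $|u(w)v(w)|\le e^{n(1+|w|)}$;

2) $|u(w)|\le e^{n(1+|w|)}$ and $|v(w)|\le e^{n(1+|w|)}$ whenever $\operatorname{Re}w\ge0$.

Then $|u(w)|\le e^{Cn}$ for $|w|\le3$.

*Proof:* We first divide out the nearby zeros. Let $Z$ be the multiset of zeros of $u$ in $|w|\le W/3$. These are zeros of $uv$. Jensen's formula and hypothesis 1) show that at most $n(1+et)$ of them lie in $|w|\le t$, for $t\le W/3$. They also give $\sum_{\alpha\in Z,|\alpha|\le1}\log(1/|\alpha|)\le2n$. The counting bound implies $\sum_{\alpha\in Z,|\alpha|>1}|\alpha|^{-2}\le Cn$. Put
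$$Q(w)=\prod_{\alpha\in Z,\,|\alpha|\le1}\Big(1-\frac w\alpha\Big)\prod_{\alpha\in Z,\,|\alpha|>1}\Big(1-\frac w\alpha\Big)e^{w/\alpha}.$$
In the first product use $|1-w/\alpha|\le(1+|w|)/|\alpha|$, and in the second use $\log|(1-\zeta)e^\zeta|\le|\zeta|^2/2$. We obtain
$$\log|Q(w)|\le Cn(1+|w|)^2.\tag{5}$$
On $|w|<W/3$ we can write $u=Qe^g$, with $g$ holomorphic and $g(0)=0$.

We now bound $g'$ in two ways. First, $g'=u'/u-Q'/Q$ is a sum of at most $2m$ terms. Each has the form $-1/\alpha$ with $|\alpha|>1$, or $\pm1/(w-\beta)$ with $|\beta|>W/3$. Therefore
$$|g'(w)|\le2m\qquad(|w|\le W/6).\tag{6}$$

For the second bound, let $U$ be holomorphic on $|w|\le t$, with $U(0)=1$ and $\log|U|\le B$. The integral of $\log|U|$ over this disc is nonnegative, so the integral of its absolute value is at most $2\pi t^2B$. Apply this observation to $uv$ and to $Q$. For $\operatorname{Re}w\ge0$, hypothesis 2) gives
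$$\log|uv|-n(1+|w|)\le\log|u|\le n(1+|w|).$$
Since $\operatorname{Re}g=\log|u|-\log|Q|$, we conclude that
$$\int_{|w|\le t,\ \operatorname{Re}w\ge0}|\operatorname{Re}g|\,dA\le Cnt^4\qquad(1\le t<W/3).$$
The gradient of a harmonic function at the center of a unit disc is at most $C$ times its $L^1$ norm on that disc. Hence
$$|g'(w)|\le Cn|w|^4\qquad(\operatorname{Re}w=1,\ |w|\le W/6).\tag{7}$$

Apply Lemma 1 to $g'(w)/(2-w)^4$, with center $1$ and radius $W/7$. This half-disc lies in $|w|\le W/6$. We have $|2-w|=|w|$ on its straight side, and $|2-w|\ge1$ throughout. By (6) and (7),
$$|g'(w)|\le Cn\,|2-w|^4\exp\big(14|w-1|\log m/W\big).$$
On $\{|w|\le3,\ \operatorname{Re}w\le0\}$ this is at most $Cn$, so $|g|\le Cn$ there. Now (5) gives the claim on this set, and hypothesis 2) gives it on the rest of the disc. ∎

We can now prove the deterministic inequality.

*Lemma 3:* Consider any ergodic chain with $\chi(D)<\infty$. Let $1\le k<m$, and put
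$$\Gamma=\log\frac{m(1+\chi(D))}{\pi_{\min}}+\sum_{l=2}^k\log\frac{m\,\delta_{k+1}}{\delta_l}.$$
Then $\|f\|_q\le C\,\Gamma\,\delta_{k+1}^{-1}\|Lf\|_q$ for all $f\in\mathcal F_k$ and $1\le q\le\infty$.

*Proof:* Write $a=\delta_{k+1}$. We may assume $\delta_k<a$, because otherwise lowering $k$ preserves $a$ and $\mathcal F_k$ and decreases $\Gamma$. Put
$$n=\frac{\Gamma}{\log m}\ge k,\qquad W=100\log m,\qquad s=\frac a{16W},\qquad P(z)=\prod_{l\le k}(z+1-\lambda_l).$$
By Cramer's rule, $PR_{ij}$ has at most $m$ zeros and at most $m$ poles, and no pole in $|z|<a$.

*Step 1: the product on a large disc.* Fix $i,j$, and let $J=P^2R_{ij}R_{ji}$. By (4), $1/2\le Ka\le e^\Gamma$. Since $a/4\le1/2$,
$$\int_{|z|\le a/4}|R_{ij}R_{ji}|^{1/4}dA\le 27\chi\, a^{3/2}(Ka)^{3/2}.$$
On this disc $|P|\le(2a)^k$, and $|J|^{1/4}$ is subharmonic. Averaging over discs of radius $a/8$ gives
$$|J(z)|\le C\,4^ka^{2k-2}\chi^4(Ka)^6\qquad(|z|\le a/8).$$
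On the other hand, $|J(0)|=\pi_i\pi_j\prod_{l=2}^k\delta_l^2$. Therefore
$$|J(z)|\le e^{C\Gamma}|J(0)|\qquad(|z|\le a/8).\tag{8}$$

*Step 2: the factors on a small disc.* Set $z=s(1+w)$ and
$$u(w)=\frac{P(z)R_{ij}(z)}{P(s)R_{ij}(s)},\qquad v(w)=\frac{P(z)R_{ji}(z)}{P(s)R_{ji}(s)}.$$
Since $|s+1-\lambda_l|\ge s$, we have $|P(z)/P(s)|\le(1+|w|)^k$. By (2), both $|u|$ and $|v|$ are at most $(1+|w|)^k$ when $\operatorname{Re}w\ge0$.

Let $B=\max(0,\log|u(-1)v(-1)|)$. By (8), $|uv|\le e^{C\Gamma+B}$ on $|w|\le W$. The function $uv/(1-w)^{2k}$ is bounded by $2^k$ on the imaginary axis. Lemma 1, with center $0$ and radius $W$, therefore gives
$$\log|u(w)v(w)|\le k\log2+2k\log(1+|w|)+2(C\Gamma+B)|w|/W$$
for $\operatorname{Re}w\le0$, $|w|\le W$. At $w=-1$ this yields $B\le Cn+2B/W$, so $B\le Cn$.

Both hypotheses of Lemma 2 thus hold, with $Cn$ in place of $n$. Its conclusion gives, away from the zeros of $P$,
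$$|R_{ij}(z)|\le e^{Cn}\left|\frac{P(s)}{P(z)}\right|R_{ij}(s)\qquad(|z|\le2s).\tag{9}$$
This holds for all $i,j$. By (2), $\|R(z)\|_q\le s^{-1}e^{Cn}|P(s)/P(z)|$.

*Step 3: restriction to the fast space.* Let $f\in\mathcal F_k$ with $\|Lf\|_q=1$. The function $g(z)=R(z)Lf$ extends holomorphically to $|z|<a$, and $g(0)=f$. For $|z|\le2s$,
$$\log\left|\frac{P(s)}{P(z)}\right|\le\sum_{l\le k}\frac{3s}{|z+1-\lambda_l|}.$$
The right side has mean at most $6k$ on any disc of radius $s$. Subharmonicity of $\log\|g\|_q$ gives $\|g(z)\|_q\le e^{Cn}/s$ for $|z|\le s$.

Finally, apply Lemma 1 with center $x=s/(4n)$ and radius $s/2$. By (2), $\|g\|_q\le1/x$ on the straight side. Hence
$$\|f\|_q\le x^{-1}\exp(Cnx/s)\le Cn/s\le C\Gamma/a .\qquad∎$$

It remains to bound $\chi$. For a matrix $A$ that is positive on $E$ and zero elsewhere, let $\varrho$ be its Perron root and $y$ its right Perron vector. Define $\Psi(A)\in\mathcal M$ by $\Psi(A)_{ij}=a_{ij}y_j/(\varrho y_i)$. For a positive diagonal matrix $\Theta=\mathrm{diag}(\theta_i)$, put
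$$\mathcal T_\theta D=\Psi(\Theta^{-1}D).$$
These maps form a group of transformations of $\mathcal M$. They let us introduce diagonal randomness without adding loops to the graph.

*Lemma 4:* Every $\mathcal T_\theta$ preserves the measure $d\mu=F_1(D)\prod_Ed_{ij}^{-1}\,dD$.

*Proof:* Consider the map
$$\Xi(D,\gamma,\varphi)=(\log d_{ij}+\gamma+\varphi_i-\varphi_j)_{ij\in E},\qquad\gamma\in\mathbb R,\quad\varphi\in\mathbb R^m,\quad\varphi_1=0.$$
By the Perron–Frobenius theorem, it is a diffeomorphism onto $\mathbb R^E$. Indeed, for the entrywise exponential $A$ of the image, $e^\gamma$ is the Perron root, $e^\varphi$ is a Perron vector, and $D=\Psi(A)$.

We compute its Jacobian, using all but one edge weight of each row as coordinates on $\mathcal M$. The simpler map $(D,\sigma)\mapsto(\log d_{ij}+\sigma_i)$ has Jacobian $\prod_Ed_{ij}^{-1}$. Any $\xi\in\mathbb R^E$ is the sum of a vector tangent to $\{\log D:D\in\mathcal M\}$ and the row-constant vector with $\sigma_i=\sum_jd_{ij}\xi_{ij}$. For $\xi_{ij}=\gamma+\varphi_i-\varphi_j$, this gives $\sigma=\gamma\vec1+L\varphi$.

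The Jacobian of $\Xi$ is therefore $\prod_Ed_{ij}^{-1}$ times the determinant of $L$ with its first column replaced by $\vec1$. That determinant is $F_1$, because $\operatorname{adj}L=F_1\vec1\pi^T$. So Lebesgue measure pulls back to $d\mu\,d\gamma\,d\varphi$.

Translation of $\mathbb R^E$ by $(-\log\theta_i)_{ij\in E}$ preserves Lebesgue measure. In our coordinates it sends $D$ to $\mathcal T_\theta D$, and translates $(\gamma,\varphi)$ by a vector depending only on $D$. Hence $\mathcal T_\theta$ preserves $\mu$. ∎

*Lemma 5:* Under any $b$-regular law $\nu$, we have $E[\chi(D)]\le Cm^2\sqrt{b+2m^2}$.

*Proof:* Put $b'=b+2m^2$. Both $\log K$ and $\log(d\nu/d\mu)$ are $b'$-Lipschitz. For each integer $l$, let $\mathcal M_l=\{D:e^l\le K<e^{l+1}\}$. Fix a nonempty $\mathcal M_l$, and set $\kappa=e^l$ and $\epsilon=1/(18b'\kappa)$. By (4), $K\ge1/4$, so $\epsilon\le1$. Let the $\theta_i$ be independent and uniform on $[1,1+\epsilon]$.

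*Step 1: change of measure.* For $D'\in\mathcal M_l$, the path $D_t=\Psi(\Theta^tD')$, $0\le t\le1$, ends at $\mathcal T_\theta^{-1}D'$. Differentiating the Perron equation gives
$$\frac d{dt}\log(D_t)_{ij}=h_j-(D_th)_i,$$
where $h$ solves (3) for the chain $D_t$ and the vector $f_i=\log\theta_i$. So the path has speed at most $2\epsilon K(D_t)$. While it is within distance $1/b'$ of $D'$, this speed is at most $2e^2\epsilon\kappa<1/b'$. It therefore remains within that distance up to $t=1$.

Thus $K$ and $d\nu/d\mu$ change by at most a factor $e$ along the path. By Lemma 4, for every $\theta$,
$$\int_{\mathcal M_l}\chi\,d\nu\le e\int_{\mathcal M_{l-1}\cup\mathcal M_l\cup\mathcal M_{l+1}}(\chi1_{\mathcal M_l})(\mathcal T_\theta D)\,d\nu(D).\tag{10}$$

*Step 2: fractional moments.* Fix $D$ and $\zeta\ne0$, and let $Y=(\zeta\Theta-D)^{-1}$. Let $Y^{(i)}$ be the corresponding inverse with row and column $i$ deleted. These inverses exist almost surely.

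By the Schur complement formula, $Y_{ii}=1/(\zeta\theta_i-\beta)$, where $\beta$ does not depend on $\theta_i$. Integration over $\theta_i$ gives $E|Y_{ii}|^{1/2}\le(8/(\epsilon|\zeta|))^{1/2}$. The diagonal entries of $Y^{(i)}$ obey the same bound. For $i\ne j$, we have $Y_{ij}Y_{ji}=Y_{ii}(Y_{jj}-Y^{(i)}_{jj})$. The Cauchy–Schwarz inequality now gives, for all $i,j$,
$$E|Y_{ij}Y_{ji}|^{1/4}\le4(\epsilon|\zeta|)^{-1/2}.\tag{11}$$

*Step 3: integration.* Suppose that $D'=\mathcal T_\theta D\in\mathcal M_l$, and write $R'$ for its resolvent. The Perron root $\varrho$ of $\Theta^{-1}D$ lies in $[1/(1+\epsilon),1]$. The Perron vector cancels from a round trip:
$$R'_{ij}(z)R'_{ji}(z)=\varrho^2\theta_i\theta_j\,Y_{ij}Y_{ji},\qquad\zeta=\varrho(1+z).$$
For $|z|\le1/2$, we have $|\zeta|\ge1/4$ and $1+\kappa|\zeta-1|\le2(1+K(D')|z|)$. Changing variables gives
$$(\chi1_{\mathcal M_l})(\mathcal T_\theta D)\le C\sum_{i,j}\int_{|\zeta|\ge1/4}|Y_{ij}Y_{ji}|^{1/4}\frac{\kappa^{3/2}\,dA(\zeta)}{(1+\kappa|\zeta-1|)^3}.$$
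By (11), the right side has mean at most $Cm^2(\epsilon\kappa)^{-1/2}\le Cm^2\sqrt{b'}$. Average (10) over $\theta$ and sum over $l$. Each $D$ is counted at most three times, which proves the lemma. ∎

### B. Main Results

We begin with a Poincaré inequality of every order. It requires no separation between $\delta_k$ and $\delta_{k+1}$.

*Theorem 1:* Let $G$ be any strongly connected aperiodic digraph, and draw $D$ from a $b$-regular law on $\mathcal M$. With probability at least $1-\eta$, the following hold simultaneously for all $1\le k<m$ and $1\le q\le\infty$:
$$\|f\|_q\le T_k\,\|(I-D)f\|_q\qquad\text{for all } f\in\mathcal F_k,\tag{12}$$
$$\min_{v\in\mathcal V_k}\|f-v\|_q\le T_k\,\|(I-D)f\|_q\qquad\text{for all } f\in\mathbb C^m.\tag{13}$$

*Proof:* By Lemma 5 and Markov's inequality, $\log(m(1+\chi))\le C\log((m+b)/\eta)$ with probability at least $1-\eta$. On this event Lemma 3 gives (12).

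The time reversal $D^*=\Delta^{-1}D^T\Delta$ has the same eigenvalues, the same $\pi$, and the same products $R_{ij}R_{ji}$. So (12) also holds for $D^*$, whose fast space $\mathcal F_k^*$ is the orthogonal complement of $\mathcal V_k$. Write any $y\in\mathcal F_k^*$ as $L^*g$ with $g\in\mathcal F_k^*$. With $q'$ the conjugate exponent,
$$|\langle f,y\rangle|=|\langle Lf,g\rangle|\le T_k\|Lf\|_q\|y\|_{q'}.$$
The dual formula for the distance to a subspace gives (13). ∎

We call $D$ **typical** if (12) and (13) hold for all $k$ and $q$. Under the uniform law, all but a fraction $\eta$ of the chains on $G$ are typical. We next describe their error covariance.

*Theorem 2:* If $D$ is typical, then for all $N\ge1$ and $1\le k<m$,
$$e_k(N)\le\frac{4T_k}N,\qquad tr(COV)\le(k-1)\pi_{\max}+\frac{4T_k}N .$$
Conversely, every ergodic chain has $e_k(N)\ge1/4$ whenever $N\le1/(2k\delta_{k+1})$.

*Proof:* Let $f\in\mathcal F_k$ be real, and write $f=Lh$ with $h\in\mathcal F_k$. As in [9], expand the square and condition on the earlier state. For any initial distribution, this gives
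$$E\Big(\sum_{t=1}^Nf_{x[t]}\Big)^2\le2\sum_{t=1}^NE\big[f_{x[t]}\,(h-D^{N-t+1}h)_{x[t]}\big].\tag{14}$$
In steady state, the right side is at most $4N\|f\|_2\|h\|_2\le4NT_k\|f\|_2^2$. Hence $r^TCOV\,r\le(4T_k/N)\|r\|_2^2$ for real $r\in\mathcal F_k+\mathbb C\vec1$. This space has codimension at most $k-1$, so the Courant–Fischer theorem bounds $e_k$.

Next, $tr(COV)$ is the trace of $\Delta$ times $\Delta^{-1/2}COV\Delta^{-1/2}$. The leading $k-1$ eigenvalues of the second factor contribute at most $\pi_{\max}$ each. The rest contribute at most $e_k\,tr(\Delta)=e_k$ in total.

For the converse, suppose that $\|Lf\|_2\le\beta\|f\|_2$ on a $k$-dimensional space of complex mean-zero vectors. For such $f$, telescoping gives $\|D^tf-f\|_2\le t\beta\|f\|_2$. Conditioning on $x[1]$, we obtain
$$E\Big|\frac1N\sum_{t=1}^Nf_{x[t]}\Big|^2\ge\Big\|\frac1N\sum_{t=0}^{N-1}D^tf\Big\|_2^2\ge\frac14\|f\|_2^2\qquad(N\le1/\beta).\tag{15}$$
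So $e_k(N)\ge1/4$ for these $N$.

To find such a space, triangularize $L$ in an orthonormal basis of the mean-zero vectors, with diagonal $1-\lambda_2,\dots,1-\lambda_m$. Let $B$ be the leading $k\times k$ block. Since $D$ is a contraction, $B+B^*$ is positive semidefinite. Its $2\times2$ principal minors show that every entry of $B$ has modulus at most $2\delta_{k+1}$. The span of the first $k$ basis vectors therefore has the required property, with $\beta=2k\delta_{k+1}$. ∎

For $k=1$, the theorem replaces the factor $m-1$ in the bound of [4] by $C\log((m+b)/(\eta\pi_{\min}))$. The cases $k\ge2$ address weakly connected chains. After a time of order $T_k$, their normalized error can be large in only $k-1$ directions. These directions contribute little to the total squared error if $k\pi_{\max}$ is small.

We turn to the graph structure.

*Theorem 3:* If $D$ is typical, then for all $1\le k<m$,
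$$\frac1{2T_k}\le\phi_{k+1}\le Ck^{5/2}\sqrt{\delta_{k+1}}.$$
The upper bound holds for every ergodic chain. Moreover, if $D$ is typical, then for every nonempty set $A$ there is $v\in\mathcal V_k$ with
$$\|1_A-v\|_1\le2T_k\,\phi(A)\,\pi(A).$$

*Proof:* The steady-state flows into and out of $A$ are equal, so $\|L1_A\|_1=2\phi(A)\pi(A)$. The last claim is thus (13) with $q=1$.

Take $k+1$ disjoint sets attaining $\phi_{k+1}$. The span of their indicators contains a nonzero $f\in\mathcal F_k$, by a dimension count. The triangle inequality gives $\|Lf\|_1\le2\phi_{k+1}\|f\|_1$. Now (12) gives the lower bound.

For the upper bound, we use the theorem of Lee, Oveis Gharan and Trevisan [3]: a reversible chain with transition matrix $S$ has $\phi_j\le Cj^2\sqrt{\sigma_j}$, where $\sigma_j$ is the $j$th smallest eigenvalue of $I-S$. The chain $S=(D+D^*)/2$ has the same conductances as $D$. Adjoining $\vec1$ to the space found at the end of the previous proof shows that $\sigma_{k+1}\le2k\delta_{k+1}$. ∎

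*Remark:* Let $d_{\min}$ be the least edge weight. Since $\phi_2\ge\pi_{\min}d_{\min}$, the upper bound gives $\delta_2\ge c(\pi_{\min}d_{\min})^2$. Consequently
$$T_k\le\frac{Ck}{|1-\lambda_{k+1}|}\,\log\frac{m+b}{\eta\,\pi_{\min}\,d_{\min}}.\tag{16}$$
This is the form quoted in the abstract.

For reversible chains, $\phi_{k+1}\ge\delta_{k+1}/2$, with no loss in $k$. The next result shows that without reversibility, the product of $k$ and a logarithm is needed even for generic weights.

*Theorem 4:* Let $k\ge1$ and $n\ge3+\log k$ be integers, and take $\eta=1/2$. There are a graph and a $b$-regular law on it such that, with probability at least $3/4$,
$$\delta_{k+1}\ge\frac12,\qquad T_k\le Ckn,\qquad\phi_{k+1}\le\frac1{kn},\qquad e_k(N)\ge\frac14\ \text{ for } N\le c\,kn .$$
Hence $T_k$ cannot be reduced by more than a universal factor in Theorems 1–3.

*Proof:* Take $k$ holding states and $k+1$ disjoint directed paths, each with $\ell=kn$ states. Each holding state is left with probability $2^{-n-4}$ per step. From holding state $i<k$, the chain moves to holding state $i+1$. From holding state $k$, it moves to the start of a uniformly chosen path. It traverses that path deterministically, and then returns to holding state 1.

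Call this chain $D^0$, and perturb it as in Section II-B with $\rho=1/(100m)$. Then $b\le Cm^3$. With probability at least $3/4$, we have $\operatorname{dist}(D,D^0)\le\log2$. We work on this event.

The exit probabilities $\alpha_i$ of the holding states are at most $2^{-n-3}$. Expansion over disjoint cycles gives
$$\det(\lambda I-D)=\lambda^{k\ell}\Big(\lambda^\ell\prod_{i=1}^k(\lambda-1+\alpha_i)-\prod_{i=1}^k\alpha_i\Big).$$
On $|\lambda-1|=1/2$, the first term in the parentheses has modulus at least $2^{-kn}4^{-k}$. The second is at most $2^{-kn}8^{-k}$. By Rouché's theorem, exactly $k$ eigenvalues lie inside this circle, so $\delta_{k+1}\ge1/2$.

A tour of the graph has mean length at most $k2^{n+5}+\ell$. It visits any given state with probability at least $1/(4k+4)$. Thus $m$, $1/\pi_{\min}$ and $1/d_{\min}$ are all at most $e^{Cn}$, and (16) gives $T_k\le Ckn$.

The vector $\pi$ is constant along each path, so each path has conductance $1/\ell$. This bounds $\phi_{k+1}$.

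Finally, for each path, let $f$ equal $\min(t-1,\ell-t)$ at its $t$th state and vanish elsewhere. Then $Lf$ is supported on the same path, and $\|Lf\|_2\le(C/\ell)\|f\|_2$. The supports are disjoint, so this inequality holds on the span of the $k+1$ vectors. The span contains a $k$-dimensional mean-zero subspace, to which (15) applies. ∎

*Remark:* Some genericity assumption is necessary, since the example of [6] violates the lower bound of Theorem 3 for large $m$. Our results concern time averages, and make no claim about the distribution of the state at a single time. We do not know whether the ratios $\delta_{k+1}/\delta_l$ can be removed from (1) when $\pi_{\min}$ is inverse-polynomial but some edge weights are much smaller.

## IV. APPLICATION: AVERAGE REWARD ESTIMATION

Suppose that state $i$ earns a real reward $r_i$. The long-run reward $r_{ss}=\mathbf r^T\pi$ is estimated by $\bar r=\mathbf r^T\mathbf p$, with error variance $C_r=\mathbf r^TCOV\,\mathbf r$. For symmetric chains, Xue and Roy [4] identify the eigenvector for $\lambda_2$ as the hardest reward to estimate. For typical non-reversible chains, the difficulty is controlled by the slow *left* eigenvectors.

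Let $\mathbf r_0=\mathbf r-r_{ss}\vec1$, and let $o_k(\mathbf r)$ be the norm of the orthogonal projection of $\mathbf r_0$ onto $\mathcal F_k^\perp$. The space $\mathcal F_k^\perp$ is spanned by the vectors $\Delta^{-1}\mathbf w$, where $\mathbf w$ runs over the generalized left eigenvectors with $|1-\lambda|<\delta_{k+1}$. Thus $o_k(\mathbf r)$ measures the overlap of the reward with the slow modes. In particular, $o_1(\mathbf r)=0$.

*Theorem 5:* If $D$ is typical, then for all rewards, all $N\ge1$ and all $1\le k<m$,
$$\sqrt{C_r}\le o_k(\mathbf r)+2\sqrt{T_k/N}\,\|\mathbf r_0\|_2 .$$
If also $o_k(\mathbf r)=0$, then for every initial distribution,
$$E(\bar r-r_{ss})^2\le\frac{4T_k}N\,\|\mathbf r_0\|_\infty^2 .$$

*Proof:* Write $\mathbf r_0=f+y$, with $f\in\mathcal F_k$ and $y\in\mathcal F_k^\perp$ both real. By (12) and (14), the time average of $f$ has root mean square at most $2\sqrt{T_k/N}\,\|f\|_2$. By stationarity, that of $y$ has root mean square at most $\|y\|_2=o_k(\mathbf r)$. The triangle inequality gives the first claim.

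If $y=0$, apply (14) with the given initial distribution. Bound its right side by $4N\|f\|_\infty\|h\|_\infty$, and use (12) with $q=\infty$. ∎

A reward with no overlap on the slow modes can therefore be estimated from any starting state in a time of order $T_k$. This time depends only logarithmically on the slower rates $\delta_2,\dots,\delta_k$.
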